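# The worst-case switching time of the Partially Updated Switching-Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partially Updated Switching-Method for $n$ nonlinear equations combines coordinate search with a damped secant iteration, and is known to take only undamped secant steps after finitely many iterations. We determine how large that finite number can be. The Jacobian and its inverse are assumed to have norm at most 4, the initial matrix is null, and the initial steplength is at least the initial residual. Let $h\ge n^{-1/2}$ bound the product of the initial residual and the Lipschitz constant of the Jacobian. For all sufficiently large $n$, in exact arithmetic, the worst-case switching time lies between the numbers of nonzero integer points in two balls of $\mathbb R^n$ with radii proportional to $h\sqrt n$. This holds for every number of updated columns and every admissible rule for choosing them. The switching time is therefore polynomial in $n$ if and only if $h=O(n^{-1/2})$, and it is exponential well inside the Newton–Kantorovich region. A sufficient decrease test reduces it to $O(n+nh^2)$.

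*Keywords:* Nonlinear systems; Damped secant method; Direct search method; Worst-case complexity; Lattice points

*AMS classification:* 65H10; 65Y20; 90C56

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$, and suppose that

$$F(x)=0 \tag{1}$$

must be solved from values of $F$ alone. Following Polak [13], one can use the same difference stencil both to approximate $J$ and to search for a smaller residual when the secant step fails. The Switching-Method of Bellavia, Gasparo and Macconi [1] is of this kind. So is their Partially Updated Switching-Method (PUS-Method) [2], which renews $k$ columns of the iteration matrix at a time, as in Mukai's scheme [11].

The efficiency analysis in [2] rests on Theorem 3.3 of that paper: after a finite number $M$ of iterations, only undamped secant steps are taken. No estimate of $M$ is given, and the authors point out that their efficiency measure leaves out the initial phase.

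In this paper we find the worst-case value of $M$ on well-conditioned systems. Let $L$ be the Lipschitz constant of $J$, and suppose that $L\|F(x^{(0)})\|\le h$. Put

$$\Lambda_n(s)=\#\{z\in\mathbb Z^n:\ 0<\|z\|\le s\}.$$

We assume $\|J\|,\|J^{-1}\|\le4$, a null initial matrix, and an initial steplength not smaller than $\|F(x^{(0)})\|$. For large $n$ and $h\ge n^{-1/2}$, the worst-case switching time $M_n(h)$ then satisfies

$$\Lambda_n(ch\sqrt n)\le M_n(h)\le\Lambda_n(Ch\sqrt n). \tag{2}$$

The constants depend only on the two damping parameters. One problem gives the lower bound for all $k$ and all admissible rules for selecting columns.

Estimate (2) is uniform in dimension and nonlinearity. For large $h$ it gives $(\Theta(h))^n$ iterations, as for an exhaustive grid search. It is also informative close to the solution. For $h<1/32$, Newton's method converges quadratically in every dimension, whereas $\log M_n(h)$ is of order $nh^2\log(2/h)$ once $h\sqrt n$ exceeds a constant. Thus the neighbourhood in which a polynomial switching time is guaranteed is smaller than Newton's by a factor of order $\sqrt n$. We find a second threshold, also of order $n^{-1/2}$, for the distance of $J$ from the identity. Finally, we give a quadratic system that Newton's method solves in one step and on which the PUS-Method takes exponentially many.

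For direct search with sufficient decrease, polynomial bounds were proved by Vicente [15] and refined in [4, 8]; see the survey [5]. They do not cover the PUS-Method, which accepts any decrease. We know of no published bound on its switching time, or on that of Polak's method.

Our upper bound uses Torczon's observation that the iterates lie on a lattice [14], and the standard gradient estimate at an unsuccessful poll [7]. The lower bounds use two known ideas: long paths without shortcuts [6], and interpolation of prescribed data along a run [3]. Here the interpolant must also defeat every secant step, with second derivatives of size only $O(n^{-1/2})$ on a unit mesh. The quadratic example uses a local search instance of Michel and Scott [9], which simplifies one of Monien and Tscheuschner [10].

## 2. The PUS-Method

We use the Euclidean and spectral norms and exact arithmetic. Fix $\theta\in(0,1)$, $\lambda_{\min}\in(0,1]$ and $1\le k\le n$, and put $m=\lceil n/k\rceil$. The method keeps a point $x$, a steplength $\varepsilon$ and a matrix $H$. As in the experiments of [2], $H$ is initially null.

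A *trial* with a set $T$ of $k$ indices consists of the following operations.

1. For $j\in T$, evaluate $F(x\pm\varepsilon e_j)$. Replace $He_j$ by $\pm[F(x\pm\varepsilon e_j)-F(x)]/\varepsilon$, using the sign that gives the smaller residual.
2. If $H$ is invertible, solve $Hs=-F(x)$ and try $\lambda=1,\frac12,\frac14,\dots$ as long as $\lambda\ge\lambda_{\min}$. As soon as
$$\|F(x+\lambda s)\|^2\le\theta\|F(x)\|^2, \tag{3}$$
accept $x^+=x+\lambda s$ and replace $\varepsilon$ by $\min\{\varepsilon,\|x^+-x\|,\|F(x^+)\|\}$. This is a *UC-step*.
3. Otherwise, let $\xi$ be the best of the $2k$ trial points. If $\|F(\xi)\|<\|F(x)\|$, accept $x^+=\xi$ and keep $\varepsilon$. This is a *CD-step*.

An iteration repeats trials until a point is accepted. After each pass of $m$ unsuccessful trials, $\varepsilon$ is halved. The run stops if a zero is reached.

A rule for choosing the sets $T$ is *admissible* if it meets the two requirements of [2]:

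- the sets of a complete pass cover $\{1,\dots,n\}$;
- every column is renewed in any $m$ consecutive iterations.

Otherwise the rule is arbitrary and may even use full knowledge of $F$.

The *switching time* $M$ is the least integer such that every iteration $i\ge M$ ends at its first trial with a UC-step and $\lambda=1$. From then on, each iteration costs $2k+1$ evaluations.

## 3. Upper bounds

Put $\gamma=4$ and $R_i=\|F(x^{(i)})\|$. We denote by $\mathcal P_n(h)$ the class of problems $(F,x^{(0)},\varepsilon^{(0)})$ with $F\in C^2$ and $R_0>0$ such that:

(i) $\|J(x)\|\le\gamma$ and $\|J(x)^{-1}\|\le\gamma$ for all $x$;

(ii) $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y$, where $L=h/R_0$;

(iii) $\varepsilon^{(0)}\ge R_0$.

Condition (iii) excludes slowness caused merely by a short initial step. By Hadamard's theorem [12], (i) implies that $F$ is a diffeomorphism of $\mathbb R^n$, and hence

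$$\gamma^{-1}\|x-y\|\le\|F(x)-F(y)\|\le\gamma\|x-y\|. \tag{4}$$

In particular, the assumptions of [2] hold. The Newton–Kantorovich condition holds at $x^{(0)}$ whenever $\gamma^2h\le\frac12$.

For a fixed $k$ and a fixed admissible rule, $M_n(h)$ is the supremum of $M$ over $\mathcal P_n(h)$. We write

$$r=h\sqrt n,\qquad \varepsilon_*=\frac1{L\sqrt n}=\frac{R_0}{r}.$$

Positive constants $c,C,n_0$ depend at most on $\theta$ and $\lambda_{\min}$, and may change from line to line.

**Lemma 3.1.** *The function $\Lambda_n$ is superadditive, and*

$$\Lambda_n(s)\ge2n\lfloor s\rfloor,\qquad \Lambda_n(s\sqrt n)\le(5s+3)^n.$$

*If $d=\lfloor s^2\rfloor\ge1$, then $\Lambda_n(s)\le[e(1+2n/d)]^d$. If also $d\le n$, then $\Lambda_n(s)\ge(2n/d)^d$.*

**Proof.** We have $\Lambda_n(s)=\sum_v\lfloor s/\|v\|\rfloor$, where $v$ runs over the primitive integer vectors. This gives superadditivity, and the terms $v=\pm e_j$ give the first inequality.

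The unit cubes centred at the points counted by $\Lambda_n(s\sqrt n)$ lie in a ball of radius $(s+\frac12)\sqrt n$. Its volume is at most $[\sqrt{2\pi e}\,(s+\frac12)]^n$, which gives the second inequality.

An integer vector with $\|z\|\le s$ has $\|z\|_1\le d$. Splitting it into positive and negative parts shows that there are at most $\binom{2n+d}{d}\le[e(1+2n/d)]^d$ such vectors. For the last inequality, count the $2^d\binom nd$ vectors with exactly $d$ nonzero entries, all equal to $\pm1$. □

If column $j$ was last computed at $y$ with steplength $\varepsilon$, the integral form of the difference quotient gives

$$\|He_j-J(x)e_j\|\le L\left(\|x-y\|+\tfrac12\varepsilon\right). \tag{5}$$

The norm of a matrix is at most $\sqrt n$ times its largest column norm.

**Lemma 3.2.** *Assume (i) and (ii), and let $\eta=\sqrt\theta/(4\gamma^2)$.*

(a) *If $\|H-J(x)\|\le\eta$ and $L\|F(x)\|\le\eta$, then $H$ is invertible and (3) holds with $\lambda=1$.*

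(b) *There is $c_1=c_1(\theta)>0$ such that the steplength is halved only when $\varepsilon\ge c_1\varepsilon_*$. In particular, every iteration terminates.*

**Proof.** (a) Since $\eta\le1/(2\gamma)$, we have $\|H^{-1}\|\le2\gamma$. Therefore

$$\|F(x+s)\|\le\eta\|s\|+\tfrac12L\|s\|^2\le(2\gamma+2\gamma^2)\eta\|F(x)\|\le\sqrt\theta\,\|F(x)\|.$$

(b) At the last trial of an unsuccessful pass, all columns have been computed at $x$ with the current $\varepsilon$. Hence $\|H-J(x)\|\le\varepsilon/(2\varepsilon_*)$ by (5). If $L\|F(x)\|\le\eta$, part (a) gives $\varepsilon>2\eta\varepsilon_*$.

Suppose instead that $L\|F(x)\|>\eta$, and put $u=F(x)/\|F(x)\|$. Since $\|J(x)^Tu\|\ge1/\gamma$, some $v\in\{\pm e_j\}$ satisfies $u^TJ(x)v\le-1/(\gamma\sqrt n)$. The point $x+\varepsilon v$ was rejected, so

$$0\le\|F(x+\varepsilon v)\|-\|F(x)\|\le-\frac{\varepsilon}{\gamma\sqrt n}+\frac{\gamma^2\varepsilon^2}{2\|F(x)\|}+\frac{L\varepsilon^2}2. \tag{6}$$

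It follows that $\varepsilon\ge2\varepsilon_*/[\gamma(1+\gamma^2/\eta)]$. □

**Theorem 3.3.** *For every $n$, $k$ and admissible rule, and every $h\ge n^{-1/2}$,*

$$M_n(h)\le\Lambda_n(Ch\sqrt n).$$

**Proof.** By (3) and (4), a UC-step from $x^{(i)}$ has length at least $c_2R_i$, where $c_2=(1-\sqrt\theta)/\gamma$. Together with (iii) and Lemma 3.2(b), this shows by induction that throughout iteration $i$

$$\varepsilon\ge c_3\min\{\varepsilon_*,R_i\},\qquad c_3=\min\{c_1/2,c_2\}. \tag{7}$$

Put $c_4=\eta/(3\gamma)$, and let $I$ be the first index with $R_I\le c_4\varepsilon_*$, or $I=\infty$ if there is none.

Suppose first that $I$ is finite. By (4), any two iterates from $x^{(I)}$ onwards are at most $2\gamma R_I$ apart. After iteration $I$ the steplength is also at most $2\gamma R_I$, whichever kind of step was taken. Iterations $I+1,\dots,I+m$ renew all the columns. Hence (5) gives, at every later trial,

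$$\|H-J(x)\|\le3\gamma\sqrt n\,LR_I\le\eta.$$

Since also $LR_I\le\eta$, Lemma 3.2(a) yields

$$M\le I+m+1. \tag{8}$$

We now bound $I$. Each UC-step multiplies the residual by at most $\sqrt\theta$. The number of UC-steps with $i<I$ is therefore at most $C\log(2r)\le Cr$.

By (7), every CD-step with $i<I$ has length $\varepsilon\ge c_5\varepsilon_*$, where $c_5=c_3c_4$. Label such a step by $(a,b)$, where $a$ is the number of earlier UC-steps and $b=\lfloor\log_2(\varepsilon/(c_5\varepsilon_*))\rfloor\ge0$.

Between UC-steps, the steplength changes only by halving. So steps with the same label are consecutive and have the same length $\varepsilon$. If the first of them starts at $x$, their endpoints are distinct points of $x+\varepsilon\mathbb Z^n$, different from $x$, and within $2\gamma\theta^{a/2}R_0$ of it. Their number is at most

$$\Lambda_n\!\left(2\gamma\,\theta^{a/2}2^{-b}r/c_5\right).$$

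These radii have sum at most $Cr$. By superadditivity, there are at most $\Lambda_n(Cr)$ such CD-steps in all, and $I$ is finite.

Finally, $Cr+m+1\le\Lambda_n(C'r)$ for a suitable $C'$, because $r\ge1$. The result follows from (8) and superadditivity. □

## 4. Lower bounds

Replacing $F(x)$ by $aF((x-\bar x)/a)$, with $a>0$, and rescaling the initial data maps runs to runs and preserves $\mathcal P_n(h)$. We may therefore work on the unit lattice and take $\varepsilon^{(0)}=2^\nu$, where $\nu\ge0$ is an integer with $2^\nu\ge R_0$. The resulting examples can be transported to any prescribed starting point and initial steplength.

Let $z^{(0)},\dots,z^{(N)}$ be a path in $\mathbb Z^n$ with steps $\pm e_j$. Its *test pairs in direction $j$* are

$$(z^{(t)},z^{(t)}\pm e_j),\quad 0\le t<N,\qquad\text{and}\qquad(z^{(0)},z^{(0)}\pm2^pe_j),\quad1\le p\le\nu.$$

Put $\mu=\lambda_{\min}/(4\gamma)$. We call the path a *trap* for $F$ if there is a unit vector $w$ such that, with $\varphi=w^TF$:

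(T1) a test pair $(x,\xi)$ has $\|F(\xi)\|<\|F(x)\|$ if and only if it is one of the pairs $(z^{(t)},z^{(t+1)})$;

(T2) $\varphi(z^{(t)})\ge\frac12\|F(z^{(t)})\|$ for all $t$, and $\|F(z^{(N)})\|\ge0.9\|F(z^{(0)})\|>0$;

(T3) test pairs in direction $j$ satisfy $|\varphi(\xi)-\varphi(x)|\le\mu_j\|\xi-x\|$, for numbers $\mu_j$ with $\sum_j\mu_j^2\le\mu^2$.

Condition (T3) says that one component of $F$ looks almost constant on the stencils.

**Lemma 4.1.** *Let $F$ satisfy (i), and start the method at the first point of a trap with $\varepsilon^{(0)}=2^\nu$. For every $k$ and every admissible rule, the first $N$ iterations are CD-steps and $x^{(t)}=z^{(t)}$ for $t\le N$.*

**Proof.** As long as the run follows the trap, each column of $H$ is either null or a difference quotient over a test pair. Thus $\|H^Tw\|\le\mu$. If $Hs=-F(x)$ at such a point, then

$$\mu\|s\|\ge|w^THs|=\varphi(x)\ge\tfrac12\|F(x)\|.$$

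For $\lambda\ge\lambda_{\min}$, (4) now gives

$$\|F(x+\lambda s)\|\ge\frac{\lambda_{\min}\|s\|}{\gamma}-\|F(x)\|\ge\|F(x)\|,$$

so (3) fails.

By (T1), the first iteration halves the steplength until it equals 1. From then on, the only acceptable trial point at $z^{(t)}$ is $z^{(t+1)}$, and it is found before the pass ends. □

We shall prescribe $\varphi$ at finitely many nodes. Fix a smooth function $\chi$ equal to 1 on $(-\infty,\frac14]$ and to 0 on $[1,\infty)$, and set $\beta(x)=\chi(\|x\|^2)$. If the open balls with centres $v$ and radii $\rho_v$ are disjoint, the function $b(x)=\sum_vb_v\,\beta((x-v)/\rho_v)$ satisfies

$$b(v)=b_v,\qquad\|\nabla b\|\le C\max_v\frac{|b_v|}{\rho_v},\qquad\|\nabla^2b\|\le C\max_v\frac{|b_v|}{\rho_v^2}, \tag{9}$$

with $C$ independent of $n$.

The first construction covers bounded values of $h$. It moves $q$ short blocks of ones among many coordinates. The path thereby visits many lattice points while staying in a ball of radius $O(\sqrt q)$.

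**Proposition 4.2.** *There is a constant $C_1$ such that, for $n\ge n_0$ and every integer $q$ with $1\le q\le n/32$, some problem in $\mathcal P_n(C_1\sqrt{q/n})$ starts at a trap of length $N\ge(n/(4q))^q$.*

**Proof.** Put $\ell=\lfloor n/(2q)\rfloor\ge16$. Let $G$ be the $\ell\times\ell$ symmetric Toeplitz matrix whose only nonzero entries are

$$G_{jj}=1,\qquad G_{j,j\pm1}=-\tfrac12,\qquad G_{j,j\pm3}=\tfrac18.$$

Its symbol is

$$1-\cos\omega+\tfrac14\cos3\omega=1-\tfrac74\cos\omega+\cos^3\omega,$$

which takes values in $[0.1,1.9]$. The eigenvalues of $G$ lie in the same interval.

Consider the path $\Gamma$ in $\mathbb Z^\ell$ with the $2\ell-3$ vertices

$$e_1+e_2,\quad e_1+e_2+e_3,\quad e_2+e_3,\quad e_2+e_3+e_4,\quad\dots,\quad e_{\ell-1}+e_\ell.$$

It is *induced*, meaning that only consecutive vertices are lattice neighbours. Every vertex $y$ satisfies $y^TGy=1$, and the entries of $Gy$ belong to $\{0,\frac18,-\frac38,\pm\frac12\}$.

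Let $A$ be block diagonal with $q$ blocks $G^{1/2}$. For $y\in\Gamma^q$ and every integer $\rho$, it follows that

$$\|Ay\|^2=q,\qquad\|A(y+\rho e_j)\|^2\ge q+\rho^2-|\rho|\ge q. \tag{10}$$

As an induced subgraph of $\mathbb Z^{q\ell}$, the set $\Gamma^q$ is a copy of the grid $\{0,\dots,2\ell-4\}^q$. Take a Hamiltonian path of $\{0,\dots,\ell-2\}^q$, multiply it by 2, and insert the midpoints. The result is induced: by parity, each midpoint is adjacent on the path only to the endpoints of its edge, and no two old vertices are adjacent. We obtain an induced path $y^{(0)},\dots,y^{(N)}$ in $\Gamma^q$ with

$$N=2\big((\ell-1)^q-1\big)\ge(n/(4q))^q.$$

Write $x=(y,u)$ with $u\in\mathbb R^{n'}$, where $n'=n-q\ell\ge n/2$. Put

$$z^{(t)}=(y^{(t)},0),\qquad w'=(1,\dots,1)^T/\sqrt{n'},\qquad w=(0,w'),\qquad R=\sqrt q,$$

and define

$$F(y,u)=\big(Ay,\ u+(R+b(y,u))w'\big).$$

The nodes are the points of the test pairs. Choose the heights $b_v$ so that

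$$\varphi(z^{(t)})=R-\frac{\mu t}{N\sqrt n},\qquad\varphi(v)=R\quad\text{at every other node}.$$

At a node $(y,u)$, use the radius $\frac14\max\{1,\|u\|\}$. Each $u$ is either 0 or $\pm2^pe_j$ with $p\ge0$, and for $p\ge1$ it determines the node. Hence the balls are disjoint. The heights are at most $C\max\{1,\|u\|\}/\sqrt n$ in absolute value, so (9) gives

$$\|\nabla b\|,\ \|\nabla^2b\|\le C/\sqrt n.$$

The singular values of $\operatorname{diag}(A,I)$ lie in $[\sqrt{0.1},\sqrt{1.9}]$, so (i) holds for large $n$. Since $R_0=\sqrt{2q}$, condition (ii) holds with $h=C_1\sqrt{q/n}$.

On the path, $\|F\|^2=q+\varphi^2$ decreases strictly from $q+R^2$. At all other nodes, (10) gives $\|F\|^2\ge q+R^2$. The points $z^{(0)}\pm2^pe_j$ with $p\ge1$ are off the path, because path points have entries in $\{0,1\}$. As the path is induced, (T1) follows.

On the path we have $\varphi\ge\frac{15}{16}R$, which gives (T2). Condition (T3) holds with $\mu_j=\mu/\sqrt n$. □

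For large $h$, the trap must use all $n$ coordinates. It will sweep a box layer by layer, with the layers following level surfaces of the residual.

**Proposition 4.3.** *There is a constant $C_2$ with the following property. Let $n\ge n_0$, let $B\ge2$ be an integer, and let $n^{-1/2}\le\delta\le\mu/7$. Then some smooth $F$ has a trap of length $N\ge B^n$ starting at 0, and*

$$\|J(x)-I\|\le C_2\delta\quad\text{for all }x,\qquad \operatorname{Lip}(J)\,\|F(0)\|\le C_2B/\delta.$$

**Proof.** Write

$$S(x)=\sum_jx_j,\qquad w=(1,\dots,1)^T/\sqrt n,\qquad\Pi=I-ww^T.$$

Put $D=40B\lceil\sqrt n\rceil$ and $\tau=B^{1-n}$. For large $n$ we have $D\le B^{n-1}$ and $77\tau\le\delta$.

*The path.* Begin with a self-avoiding path in $\mathbb Z^n$ that runs straight from 0 to $De_1$. We call this part the corridor. It then visits all of $De_1+\{0,\dots,B-1\}^n$, exhausting the layers $y_n=0,1,\dots,B-1$ in order.

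Map its vertices by the injective linear map

$$y\mapsto2\sum_{j<n}y_j(e_j-e_{j+1})-4y_ne_n.$$

Replace each image edge $\{v,\,v+2e_j-2e_{j+1}\}$ by four unit steps through

$$v+e_j,\qquad v+e_j-e_{j+1},\qquad v+e_j-2e_{j+1}.$$

Replace each image edge $\{v,\,v-4e_n\}$ by four straight unit steps.

The image vertices have even coordinates and $S\equiv0\pmod4$. For an inserted point, the coordinates modulo 2 together with $S$ modulo 4 distinguish it from the image vertices. They also determine the direction of its edge and its position on that edge. Thus the new path is self-avoiding.

Now multiply this path by 3 and fill in unit steps. Delete its first two vertices and translate by $-2e_1$. The resulting path $z^{(t)}$ starts with $0,\ e_1,\ e_1-e_2$, and has $N\ge B^n$ steps. It has the following properties.

(P1) *If $\|z^{(t)}-z^{(t')}\|_1\le2$, then $|t-t'|=\|z^{(t)}-z^{(t')}\|_1$.* Indeed, tripled edges without a common endpoint are at distance at least 3. On two consecutive edges, path distance equals $\ell_1$-distance.

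(P2) *$|S(z^{(t)})+\tau t|\le C$ and $|S(z^{(t)})|\le12B$.* The sum $S$ falls by 12 from one layer to the next and varies by at most 6 within a layer. Successive layers start $12B^{n-1}$ steps apart, and the corridor has at most that many steps.

(P3) *$\|z^{(t)}\|\le9D$, and $|z_j^{(t)}|\le18B$ for $j\ge3$.* In the corridor, only the first two coordinates vary, both monotonically, so $\|z^{(t)}\|_1=t$ there. In the box,

$$z^{(t)}=6D(e_1-e_2)+E,\qquad\|E\|_\infty\le18B,\qquad\|E\|\le0.45D.$$

(P4) *The distance from $z^{(t)}$ to every coordinate axis is at least $\frac12\|z^{(t)}\|-5$.* This distance is at least $\min\{|z_1^{(t)}|,|z_2^{(t)}|\}$. In the corridor these two numbers differ by at most 5, and in the box both exceed $5D$.

Let $V$ consist of the path and all its lattice neighbours. Call the points $\pm\rho e_j$, with $\rho=2^p$ and $1\le p\le\nu$, *axial*. No axial point lies on the path, since the first two coordinates of $z^{(t)}$ are nonzero for $t\ge2$.

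By (P4), an axial point is at distance at least $(\rho-10)/3$ from the path. For $\rho\ge32$, its distance from $V$ therefore exceeds $\rho/8+1/4$. An axial point in $V$ has $\rho\le16$, and it can be adjacent to $z^{(t)}$ only if $t\le17$.

*The residuals.* For $v\in V$ off the path, let $t(v)$ be the least index of an adjacent path point. Define

$$a(z^{(t)})=-\tau t,\qquad a(v)=\tau\,(20-t(v)).$$

By (P1), a point $v$ off the path and adjacent to $z^{(t)}$ satisfies

$$20\tau\le a(v)-a(z^{(t)})\le22\tau. \tag{11}$$

Axial points in $V$ have $0<a(v)\le20\tau$. By (P2), $|a(v)-S(v)|\le C$ throughout $V$.

*The mapping.* Put $R=1000B\sqrt n/\delta$. By (P3), $V$ lies in the ball $\|x\|\le\delta R$. Define

$$g(v)=\beta\!\left(\frac v{2\delta}\right)\left[\sqrt{(1+w^Tv)^2-\|\Pi v\|^2}-1-w^Tv\right],$$

extended by zero outside $\|v\|\le2\delta$. The bracket and its gradient vanish at 0, and its Hessian is bounded on $\|v\|\le\frac14$ independently of $n$. Therefore

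$$|g(v)|\le C\min\{\|v\|^2,\delta\|v\|\},\qquad\|\nabla g\|\le C\delta,\qquad\|\nabla^2g\|\le C. \tag{12}$$

We take

$$F(x)=x+\big[R+Rg(x/R)+b(x)\big]w.$$

Then $\Pi F(x)=\Pi x$. If $b$ were zero, we would have $\|F(x)\|=R+S(x)/\sqrt n$ on $V$.

The nodes are the points of $V$ and the axial points. Choose the heights so that

$$\varphi(v)=\sqrt{(R+a(v)/\sqrt n)^2-\|\Pi v\|^2}\quad(v\in V),\qquad\varphi(v)=R\quad(v\text{ axial},\ v\notin V).$$

In particular, $\|F(v)\|=R+a(v)/\sqrt n$ on $V$, and $F(0)=Rw$. Use radius $\rho/8$ at axial points with $\rho\ge32$, and radius $\frac14$ at all other nodes. By the distance estimates above, these balls are disjoint.

All values of $R+a/\sqrt n$ and $R+S/\sqrt n$ on $V$ lie in $[0.9R,1.1R]$. For $X$ in this interval and $0\le Y\le\delta^2R^2$,

$$\left|\partial_X\sqrt{X^2-Y}\right|\le2,\qquad\left|\partial_Y\sqrt{X^2-Y}\right|\le1/R. \tag{13}$$

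Hence $|b_v|\le C/\sqrt n$ on $V$. At the remaining nodes, (12) gives

$$|b_v|\le\rho/\sqrt n+C\min\{\rho^2/R,\ \delta\rho\}.$$

Since $R\ge\sqrt n$ and $\delta\ge n^{-1/2}$, it follows from (9) and (12) that

$$\|J-I\|\le C\delta,\qquad\operatorname{Lip}(J)\le C/\sqrt n.$$

These are the required bounds on $F$.

*The trap conditions.* For the unit test pairs, (T1) follows from (P1) and (11). Every axial point has residual at least $R=\|F(0)\|$, which gives (T1) for the other pairs. Condition (T2) follows from $\|F\|\in[0.9R,1.1R]$ and $\|\Pi F\|\le\delta R$ on $V$.

For a test pair contained in $V$, (11) and (13) give

$$|\varphi(\xi)-\varphi(x)|\le\frac{44\tau}{\sqrt n}+\frac{\big|\,\|\Pi\xi\|^2-\|\Pi x\|^2\big|}{R}.$$

For a unit pair in direction $j$, the numerator of the last term is at most $2|(\Pi x)_j|+1$. This is at most $61B$ when $j\ge3$, by (P2) and (P3), and at most $2\delta R+1$ when $j=1,2$. For a pair $(0,\xi)$ with $\xi\in V$ axial, the numerator is at most 256. On all other test pairs, $\varphi(\xi)=\varphi(x)$.

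We may therefore take

$$\mu_1=\mu_2=44\tau+3\delta,\qquad\mu_j=(44\tau+\delta)/\sqrt n\quad(j\ge3).$$

Then $(\sum_j\mu_j^2)^{1/2}\le77\tau+6\delta\le7\delta\le\mu$, which proves (T3). □

The first consequence is a threshold for the distance of the Jacobian from the identity.

**Theorem 4.4.** *The following statements hold for every $k$ and every admissible rule.*

(a) *If $\|J(x)-I\|\le\delta\le\sqrt\theta/(3\sqrt n)$ for all $x$, then $M\le m$ for every starting point and initial steplength.*

(b) *If $n\ge n_0$, $C/\sqrt n\le\delta\le\frac12$ and $h\ge C/\delta$, then some problem in $\mathcal P_n(h)$ satisfies $\|J(x)-I\|\le\delta$ for all $x$ and begins with at least $(c\delta h)^n$ CD-steps.*

**Proof.** (a) After $m$ iterations, every column $He_j$ is within $\delta$ of $e_j$. Thus $\|H-I\|\le\delta\sqrt n\le\sqrt\theta/3$. Let $\bar J$ be the mean of $J$ on the segment from $x$ to $x+s$. Then

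$$\|F(x+s)\|=\|(\bar J-H)s\|\le\frac{2\delta\sqrt n}{1-\delta\sqrt n}\,\|F(x)\|\le\sqrt\theta\,\|F(x)\|.$$

(b) Apply Proposition 4.3 with $\delta'=\min\{\delta/C_2,\mu/7\}$ in place of $\delta$, and with $B=\lfloor\delta'h/C_2\rfloor$. Note that $\delta'\ge c\delta$. For large enough $C$, we have $\delta'\ge n^{-1/2}$, $B\ge2$ and $B\ge c\delta h$. Since $\|J-I\|\le\frac12$, condition (i) holds, and Lemma 4.1 applies. □

We can now prove the main result.

**Theorem 4.5.** *There are $c,C,n_0$, depending only on $\theta$ and $\lambda_{\min}$, such that for all $n\ge n_0$ and $h\ge n^{-1/2}$, every $k$ and every admissible rule,*

$$\Lambda_n(ch\sqrt n)\le M_n(h)\le\Lambda_n(Ch\sqrt n).$$

*The lower bound is given by a problem independent of $k$ and of the rule. On this problem, the first $\Lambda_n(ch\sqrt n)$ iterations are CD-steps and reduce the residual by at most ten per cent.*

**Proof.** The upper bound is Theorem 3.3.

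For $h$ above a constant $h_0$, Theorem 4.4(b) with $\delta=\frac12$ gives a trap of length at least $(c'h)^n$. Take $h_0\ge6/c'$ and $c\le c'/10$. Then Lemma 3.1 gives

$$\Lambda_n(ch\sqrt n)\le(5ch+3)^n\le(c'h)^n.$$

For $h\le h_0$, put $q=\lfloor\min\{r^2/C_1^2,\ n/32\}\rfloor$. If $q=0$, then $r<C_1$, and $\Lambda_n(cr)=0$ provided $c\le1/C_1$.

Otherwise, Proposition 4.2 gives a problem in $\mathcal P_n(h)$ with a trap of length $N\ge(n/(4q))^q$. Since $r^2\le h_0^2n$, we have $q\ge c''r^2$. Choose $c$ so small that $d=\lfloor c^2r^2\rfloor\le q/4$. If $d=0$, there is nothing to prove. If $d\ge1$, Lemma 3.1 and the monotonicity of $(3en/d)^d$ for $d\le n$ give

$$\Lambda_n(cr)\le(3en/d)^d\le(12en/q)^{q/4}\le(n/(4q))^q.$$

The last inequality holds because $(n/(4q))^3\ge512>48e$.

The assertions about the run follow from Lemma 4.1 and (T2). □

**Corollary 4.6.** *For $n\ge n_0$, every $k$ and every admissible rule:*

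(a) *for a sequence $h_n$, the quantity $M_n(h_n)$ is bounded by a polynomial in $n$ if and only if $h_n=O(n^{-1/2})$;*

(b) *if $Cn^{-1/2}\le h\le1$, then*
$$c\,nh^2\log(2/h)\le\log M_n(h)\le C\,nh^2\log(2/h);$$

(c) *if $h\ge C$, then $(ch)^n\le M_n(h)\le(Ch)^n$.*

**Proof.** Part (b) follows by inserting the bounds of Lemma 3.1 into Theorem 4.5. The upper bound in (c) follows in the same way, and its lower bound is Theorem 4.4(b).

For (a), note that $M_n$ is nondecreasing in $h$. If $h_n\sqrt n$ is bounded, then $M_n(h_n)\le n^{O(1)}$. If it is unbounded, then for each fixed $d$ we have $M_n(h_n)\ge(2n/d)^d$ for infinitely many $n$. □

## 5. Implementation

Theorem 4.5 shows that no choice of $k$ or of the trial sets improves the worst case beyond the constant in the radius. Nor does another choice of difference quotient remove the traps. Lemma 4.1 uses only the bounds $|w^THe_j|\le\mu_j$, which hold for both one-sided quotients and for the central one.

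The usual sufficient decrease test [7, 15] does remove them, and it requires no extra evaluation within a trial. Fix $\sigma>0$, and accept a CD-step only if

$$\|F(\xi)\|^2\le\|F(x)\|^2-\sigma\varepsilon^2. \tag{14}$$

**Theorem 5.1.** *With the test (14), for every $n$, $k$ and admissible rule, and every $h\ge n^{-1/2}$,*

$$M_n(h)\le m+C\,nh^2,$$

*where $C$ depends only on $\theta$ and $\sigma$.*

**Proof.** A rejected point now satisfies $\|F(\xi)\|\ge\|F(x)\|-\sigma\varepsilon^2/\|F(x)\|$. Hence the outer inequality of (6) holds with $\gamma^2+2\sigma$ in place of $\gamma^2$. Lemma 3.2(b) remains true with a new constant.

The proofs of (7) and (8), and the bound $Cr$ on the number of UC-steps before $I$, are unchanged. Each CD-step before $I$ lowers $\|F\|^2$ by at least $\sigma c_5^2\varepsilon_*^2$. There are therefore at most $r^2/(\sigma c_5^2)$ such steps. □

The lower bounds are worst-case statements. They use the null initial matrix, which is immaterial when $k=n$, and they rely on very small differences between residuals. We make no claim about typical problems, such as those tested in [2].

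## 6. A quadratic test problem

The mappings of Section 4 contain many localized corrections. We conclude by showing that an exponential delay also occurs for a polynomial system of degree two.

For a graph with real edge weights $X_{ij}$, the *cut value* of a sign vector $\zeta$ is

$$\tfrac12\sum_{\{i,j\}}X_{ij}(1-\zeta_i\zeta_j).$$

An *improving flip* changes one sign and strictly increases this value. We use the following result of Michel and Scott [9, Theorem 2.1]. For each $q\ge1$, there is a weighted graph on $d=8q+4$ vertices and an initial sign vector $\zeta^{(0)}$ from which the unique sequence of improving flips ending in a local optimum has length $\Omega(3^q)$.

Let $W$ be the symmetric weight matrix of this graph, scaled so that its absolute row sums are at most $\frac14$. Put

$$A=(I+W)^{1/2},\qquad w=(1,\dots,1)^T/\sqrt d,\qquad\Pi=I-ww^T,\qquad R=\sqrt{d/(1-\theta)}.$$

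For $y,u\in\mathbb R^d$, define

$$F(y,u)=\left(Ay,\ \ u+\Big(R+\frac{2\sqrt d}{d-1}\|\Pi u\|^2\Big)w\right). \tag{15}$$

Because $\Pi w=0$, this mapping has a polynomial inverse and a constant nonzero Jacobian determinant. It satisfies the assumptions of [2], although its Jacobian is not globally bounded.

**Theorem 6.1.** *Let $n=2d=16q+8$, $x^{(0)}=(\frac12\zeta^{(0)},0)$, and $\varepsilon^{(0)}=2^\nu$ for any integer $\nu\ge0$. Newton's method solves (15) in one step from $x^{(0)}$. For every $k$, every admissible rule and every $\lambda_{\min}$, the PUS-Method begins with $\Omega(3^{n/16})$ CD-steps.*

**Proof.** At $x^{(0)}$ the Jacobian is $\operatorname{diag}(A,I)$. The Newton step leads to $(0,-Rw)$, which is the zero of $F$.

Consider a point $x=(y,0)$ with $y\in\{\pm\frac12\}^d$. Then $\|F(x)\|^2=R^2+\|Ay\|^2$. The quantity $\|Ay\|^2\le5d/16$ equals a constant minus a positive multiple of the cut value of $2y$.

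Since $|(Wy)_j|\le\frac18$, a change of $y_j$ by an integer of modulus at least 2 increases $\|Ay\|$. So does a unit change away from the origin. For $\rho\ge1$, the second block of $F(y,\pm\rho e_j)$ is

$$\pm\rho\,\Pi e_j+\Big(R+\frac{2\rho^2\pm\rho}{\sqrt d}\Big)w.$$

Both of these points have larger residual than $x$, and the minus sign is selected. Thus the only acceptable trial points with integer steplength are the improving flips.

The matrix $H$ is singular while any column is null. Once all columns have been computed at points of the above form, with integer steplengths,

$$H=\operatorname{diag}(A,\ \Pi-wp^T),\qquad p_j=(2\rho_j-1)/\sqrt d>0,$$

where $\rho_j$ is the steplength last used for $u_j$. The secant direction is then $s=(-y,tw)$, with $t=R/(p^Tw)>0$. For every $\lambda>0$,

$$\|F(x+\lambda s)\|^2\ge R^2>\theta\big(R^2+\tfrac5{16}d\big)\ge\theta\|F(x)\|^2,$$

so every secant step is rejected.

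The method therefore halves its steplength to 1 and then performs improving flips until it reaches a local optimum. By the result of [9], this takes $\Omega(3^q)$ iterations. □
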